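# Inference of weak couplings in ordered and random media with bounded coupling matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean-field inference reads the couplings of a system off its inverse covariance matrix. We prove that this works without any randomness in the couplings. Consider XY or Ising spins at any fixed temperature, with an arbitrary coupling matrix of bounded operator norm and fields of bounded mean square. The regularized inverse covariance equals minus the coupling matrix, plus a matrix with boundedly many entries per row, up to an arbitrarily small mean squared error per site. The covariance is taken within a state, namely the ensemble that a Langevin dynamics of the local fields reaches from one equilibrium configuration in a suitable time, bounded independently of the size $N$. Clipping the large entries then recovers the weak couplings, in the same sense, from $O(N)$ configurations. Under a Poincaré inequality the state can be replaced by the Gibbs measure. An explicit example shows that in general it cannot.

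---

The phases of linearly coupled waves are described by an XY model with a Hermitian coupling matrix $J$. Tyagi, Pagnani, Antenucci, Ibáñez Berganza and Leuzzi [1] proposed to infer $J$ by mean-field linear response [2]. In real coordinates the rule is

$$J_{ij}\approx-(\Gamma^{-1})_{ij},\qquad i\ne j,\tag{1}$$

where $\Gamma$ is the covariance of the spins. Their simulations gave good results for deterministic and random couplings, even at low temperature, while spurious links appeared on sparse graphs. The couplings of an optical sample are overlaps of its modes, and there is no reason for them to be independent. One would therefore like to know what (1) gives for a general matrix.

Diagrammatic and cavity arguments suggest that the self-energy $\Gamma^{-1}+J$ is local when each coupling is weak [3, 4]. At low temperature, Nguyen and Berg [5] found that the data must first be separated into thermodynamic states. Rigorous formulas for $\Gamma$ are available for the Sherrington–Kirkpatrick model at high temperature [6–8]; see also [9] for its tilts by Gaussian observations. These give sharper error estimates than ours, but use independent Gaussian couplings. Equations for the magnetizations are known for orthogonally invariant couplings at high temperature [10]. For general models, recovering the parameters from the equilibrium sufficient statistics is computationally hard [11].

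In the present work we prove locality of the self-energy, within a state, for every coupling matrix of bounded norm and at every fixed temperature. The error in (1) is concentrated on a graph of bounded degree. No independence, symmetry or spectral law is assumed.

The proof uses the Helffer–Sjöstrand representation [12] and the memory kernel of Zwanzig and Mori [13]. A martingale argument shows that this kernel is local at high frequency. Positivity of the Helffer–Sjöstrand operator then carries locality down to zero frequency.

In Sec. 1 we prove the result for wave amplitudes, and in Sec. 2 we transfer it to spins. Sec. 3 treats two deterministic examples, Sec. 4 finite data sets, and Sec. 5 contains our conclusions.

## 1. Inference in the model with continuous amplitudes

### 1.1. Model and states

There are $N$ modes $y_i\in\mathbb R^d$, with $d\in\{1,2\}$. Matrices are real and of size $dN$, so a Hermitian matrix becomes a symmetric one with $2\times2$ blocks. The equilibrium law is $\pi\propto e^{-U}$, where

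$$U(y)=\tfrac12\,y\cdot By-\sum_i\psi_i(y_i).$$

We fix $K\ge2$ and assume that $K^{-1}I\preceq B\preceq KI$. The $\psi_i$ are smooth with bounded derivatives of all positive orders, and those of orders 1, 2, 3 have Euclidean norm at most $K$. The temperature is absorbed in $U$, and $K$ is arbitrary. The Hessian of $U$ is $H=B-\chi$, where $\chi(y)$ is block diagonal with blocks $\nabla^2\psi_i(y_i)$.

The modes follow the Langevin equation

$$dy=-\nabla U(y)\,dt+\sqrt2\,dW,\qquad y(0)\sim\pi,\tag{2}$$

which describes linear damping $B$ with a saturable gain in each mode. The *state at time $T$* is the law of $y(T)$ given $y(0)$. The states average to $\pi$. We set

$$C_T=\operatorname{Cov}\big(y(T)\mid y(0)\big),\qquad a(T)=N^{-1}\,\mathbb E\operatorname{Tr}C_T .$$

The letter $c$ denotes constants that depend only on $K$. The identity $\mathbb E[y\cdot\nabla U]=dN$ gives $\mathbb E|y|^2\le cN$, so $a\le c$. Equation (9) below shows that $a$ is increasing.

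We write $\|X\|$ for the operator norm and $\|X\|_F$ for the Frobenius norm. For random matrices we put

$$\langle X,Y\rangle=N^{-1}\mathbb E\operatorname{Tr}X^{\mathsf T}Y,\qquad \|X\|_2^2=\langle X,X\rangle,\qquad \|X\|_1=N^{-1}\mathbb E\operatorname{Tr}|X|.$$

Then $\|X^{\mathsf T}Y\|_1\le\|X\|_2\|Y\|_2$ and $\|X\|_2^2\le\|X\|_1\sup\|X\|$. A matrix is *$\Delta$-sparse* if every row and column has at most $\Delta$ nonzero entries.

**Theorem 1.** *Let $0<\delta<1$ and $\ell\ge1$. There is $T_0=T_0(K,\delta,\ell)\ge\ell$, and for each $T\ge T_0$ there is $\Delta=\Delta(K,\delta,\ell,T)$, with the following property. Every model as above admits a symmetric $\Delta$-sparse matrix $S=S(y(0))$, with entries bounded by $c$, such that*

$$\|C_T^{-1}-B-S\|_2^2\le c\,\big(\delta+a(T)-a(\ell)\big).$$

The increment of $a$ can always be made small. Set $\ell_1=1$ and $\ell_{j+1}=T_0(K,\delta,\ell_j)$. Since $a$ is increasing and bounded,

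$$a(\ell_{j+1})-a(\ell_j)\le\delta\quad\text{for some }j\le\lceil c/\delta\rceil.\tag{3}$$

One finite list of times therefore serves all models of all sizes.

### 1.2. Local matrices

Let $\varphi_\alpha(x)=x^2$ for $|x|\le\alpha$, and $\varphi_\alpha(x)=2\alpha|x|-\alpha^2$ otherwise. This function is convex and satisfies $\varphi_\alpha(x+x')\le2\alpha|x|+x'^2$. Put

$$\omega_\alpha(X)=N^{-1}\,\mathbb E\sum_{a,b}\varphi_\alpha(X_{ab}).$$

A family of random matrices, of any sizes, is *local* if their operator norms have a common bound $M$ and $\omega_\alpha\to0$ uniformly on the family as $\alpha\to0$. We use three facts.

* **(L1)** The entries of $X$ larger than $\alpha$ in modulus form an $(M/\alpha)^2$-sparse matrix. The remainder has squared 2-norm at most $\omega_\alpha(X)$.
* **(L2)** A bounded family is local if, for each $\varepsilon$, its members lie within $\varepsilon$ in 2-norm of matrices with $\sum_{ab}|X_{ab}|\le C_\varepsilon N$.
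* **(L3)** Locality is preserved by averages, sums, products, uniform approximation in operator norm, and by applying a fixed continuous function to symmetric members.

The first two follow from the definition and the inequality for $\varphi_\alpha$. In (L3), averages follow from convexity. Sums, approximations and products follow from (L1) and (L2); for a product, choose the threshold of the second factor after that of the first. Continuous functions are uniform limits of polynomials.

### 1.3. Irreducible averages

In this subsection $y(0)$ is fixed and $\mathbb E$ averages over the noise. The centering operator $\Theta X=X-\mathbb EX$ acts on everything to its right.

**Lemma 2.** *Fix $k$ and $T'$. Let $D_p=\chi(y(t_p))$ with $t_p\le T'$, and let $G_p$ be deterministic matrices with $\|G_p\|\le1$. The matrices*

$$\mathbb E\big[D_1G_1\Theta D_2G_2\Theta\cdots G_{k-1}\Theta D_k\big],\tag{4}$$

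*taken over all models, initial points, times $t_p$ and matrices $G_p$, form a local family.*

**Proof.** Constants $C$ depend on $K,k,T'$. Call a tuple of matrices $Z=(Z_\nu)_{\nu\le dN}$ *regular* if

$$\Big\|\sum_\nu v_\nu Z_\nu\Big\|_F\le C|v|\ \text{ for all }v,\qquad \Big\|\sum_\nu Z_\nu Z_\nu^{\mathsf T}\Big\|+\Big\|\sum_\nu Z_\nu^{\mathsf T}Z_\nu\Big\|\le C.$$

These conditions bound the operator norms of the three flattenings of the tensor $Z$. They are preserved by sums, conditional expectations, and multiplication on either side by bounded matrices.

The Jacobian $\Phi(t,s)=\partial y(t)/\partial y(s)$ has norm at most $e^{2K(t-s)}$. The Malliavin derivative of $y(t)$ at time $s\le t$, in direction $\nu$, is $\sqrt2\,\Phi(t,s)e_\nu$. The derivative of $D_p$ therefore satisfies the first condition. It satisfies the second because it is block diagonal and each entry has bounded gradient.

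*Step 1: a triangular equation.* Let $\mathbb E_s$ condition on the noise up to time $s$. For $p\le q$ set

$$m_{pq}(s)=\mathbb E_s[D_pG_p\cdots G_{q-1}D_q].$$

By the Clark–Ocone formula, these are martingales with regular integrands. Let $b_{pq}(s)$ be (4) with the factors $D_p,\dots,D_q$ and with $\mathbb E_s$ replacing $\mathbb E$ throughout. Insert the identity $\mathbb E_s+(1-\mathbb E_s)$ after each $G_r$, and sort the terms by the first occurrence of $\mathbb E_s$. This gives

$$m_{pq}=b_{pq}+\sum_{r=p}^{q-1}b_{pr}G_rm_{r+1,q}.$$

Form upper triangular block matrices $\mathbf m,\mathbf b$, and let $\mathbf G$ have the block $G_r$ in position $(r,r+1)$. Then $\mathbf b=\mathbf m(I+\mathbf{Gm})^{-1}$. The inverse is bounded because $(\mathbf{Gm})^k=0$. Writing $d\mathbf m=\sum\mathbf m_\nu dW_\nu$, Itô's formula gives

$$d\mathbf b=\sum_\nu\mathbf Z_\nu\,dW_\nu-\sum_\nu\mathbf Z_\nu\mathbf V\mathbf Z_\nu\,ds,$$

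where $\mathbf Z_\nu=(I+\mathbf{mG})^{-1}\mathbf m_\nu(I+\mathbf{Gm})^{-1}$ and $\mathbf V=\mathbf G+\mathbf{GmG}$. Each block $Z^{pq}$ is regular, and $\mathbf V$ is bounded and strictly upper triangular. At time $T'$, $\mathbf b$ is block diagonal with blocks $D_p$. Hence

$$Y^{pq}:=b_{pq}(0)+\int_0^{T'}\!\sum_\nu Z^{pq}_\nu dW_\nu=\mathbf 1_{p=q}D_p+\sum_{p\le r<r'\le q}\int_0^{T'}\!\sum_\nu Z_\nu^{pr}V_{rr'}Z_\nu^{r'q}\,ds.\tag{5}$$

The right side shows that $\|Y^{pq}\|\le C$. Apply the Itô–Tanaka formula for $\varphi_\alpha$ to each entry of the martingale $\mathbb E_sY^{pq}$:

$$\omega_\alpha(Y^{pq})=\omega_\alpha(b_{pq}(0))+\frac1N\mathbb E\int_0^{T'}\sum_{a,b,\nu}\mathbf 1\{|\mathbb E_sY^{pq}_{ab}|\le\alpha\}\,(Z^{pq}_\nu)_{ab}^2\,ds.\tag{6}$$

Suppose that $Y^{pq}$ is local. Then $b_{pq}(0)$ is local. Moreover, $Z^{pq}$ is supported on the pattern $\{(a,b):|\mathbb E_sY^{pq}_{ab}|>\alpha\}$, up to an error that is small in the integrated norm of (6). This pattern depends on $s$ and on the noise, but it is always $C/\alpha^2$-sparse.

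*Step 2: induction on $q-p$.* The matrix $Y^{pp}=D_p$ is local. For $p<q$, consider one term $\int\sum_\nu Z_\nu VZ'_\nu\,ds$ of (5). Both $Z$ and $Z'$ belong to shorter intervals.

Restrict $Z$ to a $\Delta_1$-sparse pattern, with error $\varepsilon_1$, and call the result $\tilde Z$. Then restrict $Z'$ to a $\Delta_2$-sparse pattern, with error $\varepsilon_2$, and call the result $\tilde Z'$. Cauchy–Schwarz gives $\|\sum\tilde Z_\nu\tilde Z_\nu^{\mathsf T}\|\le C\Delta_1$. Regard the sum over $\nu$ as a block row times a block column, and bound one factor in Frobenius norm and the other in operator norm. The two restrictions then change the term by at most $C(\varepsilon_1+\sqrt{\Delta_1}\,\varepsilon_2)$ in 2-norm. This is as small as we like if $\varepsilon_1$ is chosen first.

Let $\mathcal Z,\mathcal Z'$ be the $(dN)^2\times dN$ matrices whose columns are the $Z_\nu$ and the $Z'_\nu$. They have bounded norm and rank at most $dN$, so $\|\mathcal Z\mathcal Z'^{\mathsf T}\|_F\le C\sqrt N$. Summing over $(a,e)$ in the first pattern and $(f,b)$ in the second, we get

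$$\sum_{a,b}\Big|\sum_\nu(\tilde Z_\nu V\tilde Z'_\nu)_{ab}\Big|\le\sum|V_{ef}|\,\big|(\mathcal Z\mathcal Z'^{\mathsf T})_{ae,fb}\big|\le\sqrt{\Delta_1\Delta_2}\,\|V\|_F\,\|\mathcal Z\mathcal Z'^{\mathsf T}\|_F\le C\sqrt{\Delta_1\Delta_2}\,N.$$

By (L2), $Y^{pq}$ is local. Since (4) equals $b_{1k}(0)$, the lemma follows from (6). ∎

### 1.4. Linear response at high frequency

Let $P_t=e^{-t\mathcal L}$ be the semigroup of (2), which is self-adjoint on $L^2(\pi)$. A bar denotes expectation given $y(0)$. Matrix fields $F(y)$ are evaluated at $y(T)$ unless stated otherwise, so $\bar F=P_TF(y(0))$. The spectral theorem gives

$$\|\nabla P_TF\|_2\le\frac{\|F\|_2}{\sqrt T},\qquad\|\mathcal LP_TF\|_2\le\frac{\|F\|_2}{T},\qquad\|(P_{T+r}-P_T)F\|_2\le\frac rT\|F\|_2.\tag{7}$$

The Helffer–Sjöstrand operator $\mathcal HF=\mathcal LF+HF$ is self-adjoint, with form $\mathcal E(F,F')=\langle\nabla F,\nabla F'\rangle+\langle F,HF'\rangle$. It is nonnegative even when $U$ is not convex. Indeed, for a vector field $v$, integration by parts gives

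$$\int(\operatorname{div}v-v\cdot\nabla U)^2d\pi=\int\Big(\sum_{a,b}\partial_av_b\,\partial_bv_a+v\cdot Hv\Big)d\pi\le\int\big(|\nabla v|^2+v\cdot Hv\big)d\pi.$$

Its semigroup is $e^{-\tau\mathcal H}F(y)=\mathbb E_y[\Phi(\tau,0)^{\mathsf T}F(y(\tau))]$. For a vector-valued $f$, let $\nabla f$ have the gradients of the components as its columns. Then $\nabla P_\tau f=e^{-\tau\mathcal H}\nabla f$, and Itô's isometry gives

$$\operatorname{Cov}\big(f,f'\mid y(0)\big)=2\int_0^TP_{T-\tau}\big[(e^{-\tau\mathcal H}\nabla f)^{\mathsf T}e^{-\tau\mathcal H}\nabla f'\big]d\tau.\tag{8}$$

In terms of the response $R_\tau=e^{-\tau\mathcal H}I$,

$$C_T=2\int_0^TP_{T-\tau}[R_\tau^{\mathsf T}R_\tau]\,d\tau,\qquad a(T)=2\int_0^T\|R_\tau\|_2^2\,d\tau.\tag{9}$$

We have $\|R_\tau\|_2\le\sqrt d$ and $\|R_\tau-I\|\le e^{2K\tau}-1$. Keeping only $\tau\le1/(5K)$ in (9) gives $\|C_T^{-1}\|\le10K$ for $T\ge1$.

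For $w\in[8K,9K]$ put $X_w=(w+\mathcal H)^{-1}I=\int_0^\infty e^{-w\tau}R_\tau\,d\tau$. Then $\|wX_w-I\|\le1/3$, so $\|\bar X_w^{-1}\|\le c$.

**Lemma 3.** *For $T\ge1$ and $w\in[8K,9K]$ there are matrices $\Sigma_w=\Sigma_w(y(0))$ with*

$$\|\bar X_w^{-1}-(w+B-\Sigma_w)\|_2\le c/T.$$

*For each fixed $T$ they form a local family.*

**Proof.** Write $\Psi(s,t)=\Phi(t,s)^{\mathsf T}$ and $\chi_s=\chi(y(s))$, so that $\partial_s\Psi=(B-\chi_s)\Psi$. Separating the conditional mean from the fluctuation gives

$$\partial_s\bar\Psi=(B-\bar\chi_s)\bar\Psi-\overline{\chi_s\Theta\Psi},\qquad\Theta\Psi(s,t)=\int_s^te^{-(r-s)B}\,\Theta\chi_r\big[\bar\Psi(r,t)+\Theta\Psi(r,t)\big]dr.$$

Iterating the second equation yields

$$\partial_s\bar\Psi(s,t)=(B-\bar\chi_s)\bar\Psi(s,t)-\int_s^t\mathcal M(s,r)\bar\Psi(r,t)\,dr,\tag{10}$$

with memory kernel

$$\mathcal M(s,r)=\sum_{k\ge0}\int_{s<r_1<\dots<r_k<r}\overline{\chi_se^{-(r_1-s)B}\Theta\chi_{r_1}\cdots e^{-(r-r_k)B}\Theta\chi_r}\;dr_1\cdots dr_k.$$

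The $k$th term has norm at most $2K^2(2K(r-s))^k/k!$. Define

$$\Sigma_w=\bar\chi_T+\int_0^\infty e^{-wr}\mathcal M(T,T+r)\,dr.$$

Large $k$ and large $r$ contribute little in operator norm. The remaining integrands have the form (4). Lemma 2 and (L3) show that $\Sigma_w$ is local.

By the Markov property, $\bar\Psi(s,t)=P_sR_{t-s}$. Take $s=T$ and $t=T+\tau$ in (10), and use (7):

$$-\partial_\tau\bar R_\tau=(B-\bar\chi_T)\bar R_\tau-\int_0^\tau\mathcal M(T,T+r)\bar R_{\tau-r}\,dr+E_\tau,\qquad\|E_\tau\|_2\le ce^{3K\tau}/T.$$

The Laplace transform gives $\|(w+B-\Sigma_w)\bar X_w-I\|_2\le c/T$. Multiply on the right by $\bar X_w^{-1}$. ∎

### 1.5. Zero frequency

Within a state, $\mathcal H$ is still nearly symmetric and nearly nonnegative. Call a field $F$ in the domain of $\mathcal H$ *$M$-admissible* if $\sup_y\|F(y)\|\le M$ and $\|\nabla F\|_2\le M$.

**Lemma 4.** *Let $T\ge1$, and let $F,F',F_1,\dots,F_n$ be $M$-admissible.*

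*(a)* $\big\|P_T[F^{\mathsf T}\mathcal HF'-(\mathcal HF)^{\mathsf T}F']\big\|_2\le2M^2/\sqrt T$.

*(b) Let $u=\sum_kF_k(y(T))\,v_k(y(0))$ with $\|v_k\|\le M$, and set $\mathcal Hu=\sum_k(\mathcal HF_k)v_k$. Then $\langle u,\mathcal Hu\rangle\ge-C(K,M,n)\,T^{-1/3}$.*

**Proof.** (a) Pair with a field $v$ and put $V=P_Tv$. The terms containing $H$ cancel. Integration by parts leaves $\sum_a\langle\partial_aV,\,F^{\mathsf T}\partial_aF'-(\partial_aF)^{\mathsf T}F'\rangle$. Now use (7).

(b) Arrange the $F_k$ in a block row $F$ and the $v_k$ in a block column $v$. By reversibility, $\langle u,\mathcal Hu\rangle=\mathcal E(F,FV)$ with $V=P_T(vv^{\mathsf T})\succeq0$. Let $Z=(V+T^{-1/3})^{1/2}$. A Lipschitz function of a symmetric matrix has the same Lipschitz constant in Frobenius norm. Hence $\|\nabla Z\|_2\le T^{1/6}\|\nabla V\|_2\le CT^{-1/3}$. The product rule gives

$$\mathcal E(F,FV)=\mathcal E(FZ,FZ)-T^{-1/3}\mathcal E(F,F)+O\big(\|\nabla Z\|_2+\|\nabla Z\|_2^2\big),$$

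and the first term is nonnegative. ∎

From now on, $o(1)$ tends to zero as $T\to\infty$, uniformly over all models, with the other parameters fixed. For matrices it is meant in 2-norm.

The form $\mathcal E$ decreases along the semigroup. It follows that the fields $e^{-\tau\mathcal H}I$ and $e^{-\tau\mathcal H}H$ are uniformly admissible for bounded $\tau$, and so are the $X_w$. Apply Lemma 4(a) to the $s$-derivative of $(e^{-(\tau+s)\mathcal H}F)^{\mathsf T}e^{-(\tau-s)\mathcal H}F'$. Together with (7), this gives, for $F,F'\in\{I,H\}$ and uniformly for bounded $\tau$,

$$P_{T-\tau}\big[(e^{-\tau\mathcal H}F)^{\mathsf T}e^{-\tau\mathcal H}F'\big]=P_T\big[(e^{-2\tau\mathcal H}F)^{\mathsf T}F'\big]+o(1).\tag{11}$$

**Proof of Theorem 1.** Put $w=\delta/\ell$ and $\epsilon=\delta+a(T)-a(\ell)$.

*Step 1: extrapolation to frequency $w$.* Fix distinct $w_1,\dots,w_n\in[8K,9K]$, and set

$$z_k=X_{w_k}\bar X_{w_k}^{-1}-I,\qquad L_k=w_k+B-\bar X_{w_k}^{-1}.$$

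Then $\bar z_k=0$ and $(w_k+\mathcal H)z_k=\chi-L_k$. Define $\gamma_{jk}$ by the partial fraction expansion

$$\prod_{k\le j}(w_k+\lambda)^{-1}=\sum_{k\le j}\gamma_{jk}(w_k+\lambda)^{-1},\tag{12}$$

and put $u_j=\sum_{k\le j}\gamma_{jk}z_k$ and $u_0=\chi$. For $j\ge2$ we have $\sum_k\gamma_{jk}=0$, and $(w_j-w_k)\gamma_{jk}=\gamma_{j-1,k}$ for $k<j$. Thus, for every $j\ge1$, the matrix $(w_j+\mathcal H)u_j-u_{j-1}$ depends only on $y(0)$. It is therefore orthogonal to $u_j$. Lemma 4(b) gives

$$w_j\|u_j\|_2^2\le\|u_j\|_2\|u_{j-1}\|_2+o(1).$$

With $\rho=\prod_k(w_k-w)$, iteration yields

$$\|\rho u_n\|_2\le c\,\big(1-w/(9K)\big)^n+o(1).\tag{13}$$

Let $\theta_k=\rho\gamma_{nk}/(w_k-w)$. Setting $\lambda=-w$ in (12) shows that $\sum\theta_k=1$. For $z=\sum\theta_kz_k$ we obtain

$$(w+\mathcal H)(I+z)=\Lambda-\rho u_n,\qquad\Lambda=w+B-\sum_k\theta_kL_k.\tag{14}$$

*Step 2: comparison with the covariance.* Let $X=\int_0^{2r}e^{-w\tau}R_\tau\,d\tau$, with $r\ge\ell$. Then $\|X\|_2\le\sqrt d/w$ and $(w+\mathcal H)X=I-e^{-2wr}R_{2r}$. Multiply (14) on the left by $X^{\mathsf T}$, average given $y(0)$, and use Lemma 4(a):

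$$\bar X^{\mathsf T}\Lambda-I=\overline{X^{\mathsf T}\rho u_n}-e^{-2wr}\,\overline{R_{2r}^{\mathsf T}(I+z)}+o(1).$$

Choose first $n$, then $r$, then $T_0$ large. By (13), $\|\bar X^{\mathsf T}\Lambda-I\|_1\le\delta$ for all $T\ge T_0$.

On the other hand, (11) gives

$$\bar X^{\mathsf T}=2\int_0^re^{-2w\tau}P_{T-\tau}[R_\tau^{\mathsf T}R_\tau]\,d\tau+o(1).$$

By (9), $C_T$ exceeds this integral by a positive semidefinite matrix of 1-norm at most $2w\ell\,a(\ell)+a(T)-a(\ell)$. After enlarging $T_0$, we have $\|C_T-\bar X^{\mathsf T}\|_1\le c\epsilon$.

*Step 3: inversion.* Put $E=C_T^{-1}\bar X^{\mathsf T}-I$. Since $\|C_T^{-1}\|\le10K$, both $E$ and $(I+E)(\Lambda-C_T^{-1})$ have 1-norm at most $c\epsilon$. Split $E$ into a matrix of norm at most $1/2$ and one of rank at most $2\operatorname{Tr}|E|$. It follows that $\Lambda-C_T^{-1}$ is the sum of a matrix of 1-norm at most $c\epsilon$ and a matrix of expected rank at most $c\epsilon N$.

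Let $\Pi=B-C_T^{-1}$, and let $S_0$ be the symmetric part of $\sum\theta_k\Sigma_{w_k}-w$. By Lemma 3, $S_0$ is local for fixed $T$, and $S_0-\Pi$ has a decomposition of the same kind once $T_0$ is large. So does

$$Y=(S_0-\mathrm i)^{-1}-(\Pi-\mathrm i)^{-1},$$

by the resolvent identity. Since $\|Y\|\le2$, Weyl's inequalities for singular values give $N^{-1}\mathbb E\|Y\|_F^2\le c\epsilon$.

Fix a compactly supported Lipschitz function $f$ with $f(x)=x$ for $|x|\le11K$. Then $f(\Pi)=\Pi$, and $|f(x)-f(x')|\le c\,|(x-\mathrm i)^{-1}-(x'-\mathrm i)^{-1}|$. Expanding in the eigenbases of $S_0$ and $\Pi$ gives $\|f(S_0)-\Pi\|_F\le c\|Y\|_F$.

Finally, $f(S_0)$ is local by (L3). By (L1) it lies within $\sqrt\delta$ of a symmetric sparse matrix with entries bounded by $c$. We take $-S$ to be this matrix. ∎

## 2. XY model with real or complex couplings

Let $\sigma_i$ be unit vectors in $\mathbb R^d$, with uniform measure $ds$. These are XY spins for $d=2$ and Ising spins for $d=1$. The Gibbs measure is

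$$\mu(d\sigma)\propto\exp\big(\tfrac12\sigma\cdot J\sigma+h\cdot\sigma\big)\prod_id\sigma_i,$$

where $J$ is any symmetric matrix. This covers both the real and the Hermitian model of [1].

Choose a shift $A=J+\kappa I$ and a constant $K\ge2$ such that

$$K^{-1}I\preceq A\preceq KI,\qquad|h|^2\le K^2N.$$

With $\kappa=\|J\|+1$, the constant $K$ depends only on bounds for $\|J\|$ and $|h|^2/N$.

Given $\sigma$, draw a local field $y\sim\mathcal N(A\sigma,A)$. This is the Hubbard–Stratonovich transformation. The law $\pi$ of $y$ is a model of Sec. 1, with

$$B=A^{-1},\qquad\psi_i(x)=\log\int e^{(h_i+x)\cdot s}\,ds.$$

Given $y$, the spins are independent, with means $g_i=\nabla\psi_i(y_i)$ and covariance $\chi(y)$.

The *spin state at time $T$* is the law, given $y(0)$, of spins drawn from the field $y(T)$ of (2). These states average to $\mu$. Their covariance is

$$\Gamma_T=\bar\chi+\operatorname{Cov}\big(g\mid y(0)\big).$$

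### 2.1. Correlation functions and inference formula

Some spins may be almost frozen, so we regularize the inverse by a constant $\eta$.

**Theorem 5.** *Let $0<\delta<1$, $\ell\ge1$ and $0<\eta<1/2$. There is $T_0=T_0(K,\delta,\ell)\ge\ell$, and for each $T\ge T_0$ there is $\Delta=\Delta(K,\delta,\ell,\eta,T)$, such that every spin model as above admits a $\Delta$-sparse matrix $S=S(y(0))$ with*

$$\big\|(\Gamma_T+\eta)^{-1}+J-S\big\|_2^2\le\frac c{\eta^4}\big(\delta+a(T)-a(\ell)\big)+\frac c{(\log\eta)^2}.$$

Choosing $\eta$, then $\delta$, and then the times as in (3) makes the right side arbitrarily small.

**Proof.** We first show that, uniformly over all models,

$$\|\Gamma_T+B-BC_TB\|_1\to0\qquad(T\to\infty).\tag{15}$$

Apply (8) to $\operatorname{Cov}(\nabla U,f\mid y(0))$ with $f=y$ or $f=\nabla U$, so that $F=\nabla f\in\{I,H\}$. Since $H=\mathcal HI$, equation (11) turns the part $\tau\le r$ of the integral into

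$$P_T[(I-R_{2r})^{\mathsf T}F]+o(1).$$

Here $\|R_{2r}\|_2^2\le c/r$, by (9) and the monotonicity of $\|R_\tau\|_2$. For $\tau>r$ we use $\|\mathcal HR_\tau\|_2\le\sqrt d/\tau$ and $\int_0^\infty\|e^{-\tau\mathcal H}F\|_2^2\,d\tau\le c$, which follows from (8). By Cauchy–Schwarz, this part has 1-norm at most $c/\sqrt r$.

Let $T\to\infty$ and then $r\to\infty$. Up to errors that vanish in 1-norm, the conditional covariance of $\nabla U$ with $y$ is $I$, and with itself it is $B-\bar\chi$. Since $g=By-\nabla U$, this proves (15).

Now set

$$L=(\Gamma_T^{-1}+A)^{-1}=B-B(\Gamma_T+B)^{-1}B.$$

The matrices $C_T$ and $A(\Gamma_T+B)A$ have bounded inverses, so (15) gives $L=B-C_T^{-1}+o(1)$. By Theorem 1, $L$ lies within $\sqrt{c\epsilon}$ of a symmetric local matrix $S_1$, where $\epsilon=\delta+a(T)-a(\ell)$. Apply the $\eta^{-2}$-Lipschitz function $x\mapsto(\max(x,0)+\eta)^{-1}$ to both. By (L3) and (L1), $(L+\eta)^{-1}$ lies within $\eta^{-2}\sqrt{c\epsilon}$ of a sparse matrix.

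The identity $\Gamma_T-L=\Gamma_TAL$ gives

$$(\Gamma_T+\eta)^{-1}+A-(L+\eta)^{-1}=A-\frac{\Gamma_T}{\Gamma_T+\eta}\,A\,\frac L{L+\eta}.$$

Since $L\preceq\Gamma_T$, the squared 2-norm of the right side is at most $4K^2\|\eta(L+\eta)^{-1}\|_1$. From $\Gamma_T\succeq\bar\chi$ and $\bar\chi\preceq I$ we get $L\succeq\bar\chi/(1+K)$. Jensen's inequality then gives

$$\|\eta(L+\eta)^{-1}\|_1\le\frac1N\sum_i\mathbb E\operatorname{Tr}\,\eta\Big(\frac{\chi_i}{1+K}+\eta\Big)^{-1},$$

where $\chi_i\succeq d^{-1}e^{-2|h_i+y_i|}I$ is the $i$th block of $\chi$. Sites with $|h_i+y_i|\le\frac14\log(1/\eta)$ contribute at most $c\sqrt\eta$. The expected fraction of the other sites is at most $c/(\log\eta)^2$, because $\mathbb E|h+y|^2\le cN$. The diagonal matrix $A-J$ is absorbed in $S$. ∎

### 2.2. Equilibrium correlations

Let $\Gamma$ be the covariance of the Gibbs measure $\mu$.

**Theorem 6.** *Suppose that $\operatorname{Var}_\pi f\le\gamma^{-1}\int|\nabla f|^2d\pi$ for all smooth $f$, with $\gamma>0$. For every $\varepsilon>0$ and $0<\eta<1/2$ there is a deterministic $\Delta$-sparse matrix $S$, with $\Delta=\Delta(K,\gamma,\varepsilon,\eta)$, such that*

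$$\|(\Gamma+\eta)^{-1}+J-S\|_2^2\le\varepsilon+c/(\log\eta)^2.$$

**Proof.** Let $C_\infty=A+A\Gamma A$ be the covariance of $\pi$, and $a(\infty)=N^{-1}\operatorname{Tr}C_\infty$. The spectral gap gives $a(\infty)-a(\ell)\le ce^{-2\gamma\ell}$. By the law of total covariance, $C_T-P_{T-\ell}C_\ell$ and $C_\infty-\mathbb EC_\ell$ are positive semidefinite, with 1-norm at most this quantity.

By (9), $\|C_\ell\|$ is bounded in terms of $K$ and $\ell$. The gap therefore also gives $\|P_{T-\ell}C_\ell-\mathbb EC_\ell\|_2\to0$ uniformly as $T\to\infty$. By (15), $\|\Gamma_T-\Gamma\|_1$ is arbitrarily small when first $\ell$ and then $T$ is large.

For positive semidefinite matrices, the resolvent identity gives

$$\|(\Gamma'+\eta)^{-1}-(\Gamma''+\eta)^{-1}\|_2^2\le\eta^{-3}\|\Gamma'-\Gamma''\|_1.\tag{16}$$

Apply Theorem 5 with small $\delta$, and replace $\Gamma_T$ by $\Gamma$ using (16). Then fix a value of $y(0)$ at which the squared error does not exceed its mean. ∎

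The hypothesis holds, for any fields, when $\lambda_{\max}(J)-\lambda_{\min}(J)<d$. As observed in [14], one has $\chi\preceq I/d$, so a shift with $\|A\|<d$ makes $U$ uniformly convex. For XY spins it also holds whenever $\mu$ satisfies a Poincaré inequality on the torus, since $y$ is a Lipschitz function of $\sigma$ and an independent Gaussian vector.

## 3. Ordered couplings on the complete graph

Let $N\equiv1\pmod 4$ be prime, and let $Q_{ij}=N^{-1/2}\left(\frac{i-j}{N}\right)$, with the Legendre symbol. Then $Q^2=I-\mathbf 1\mathbf 1^{\mathsf T}/N$, and the eigenvalues $\pm1$ each have multiplicity $(N-1)/2$. The matrices invariant under all maps $i\mapsto u^2i+v$, $u\neq0$, are the linear combinations of $I$, $Q$ and $\mathbf 1\mathbf 1^{\mathsf T}$.

### 3.1. High temperature

Take $J=\beta Q$ with $0<2\beta<d$, and a bounded uniform field. The covariance splits into a longitudinal and, for $d=2$, a transverse component. Each component is invariant. Let $x_\pm$ be its eigenvalues on the eigenspaces $Q=\pm1$. They are at most 3, since $\operatorname{Tr}\Gamma\le N$. They are bounded below, since $\Gamma\succeq\mathbb E\chi$ and all sites are equivalent.

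The coefficient of $Q$ in $(\Gamma+\eta)^{-1}+J$ is

$$\beta+\tfrac12\big[(x_++\eta)^{-1}-(x_-+\eta)^{-1}\big].$$

The off-diagonal entries are $O(N^{-1/2})$, so a sparse matrix cannot cancel this term. Theorem 6, with $N\to\infty$ and then $\varepsilon,\eta\to0$, gives

$$1/x_--1/x_+\to2\beta,\tag{17}$$

uniformly for bounded fields.

For Ising spins in zero field we also have $x_++x_-\to2$. Hence, for $\beta<1/2$,

$$N^{-1}\,\mathbb E_\mu[\sigma\cdot Q\sigma]\to\frac{\sqrt{1+4\beta^2}-1}{2\beta}.$$

This agrees with the value obtained for orthogonal coupling matrices by resumming the high-temperature expansion [3].

### 3.2. Failure for a mixture of states

**Proposition 7.** *There are $\beta,\beta_0,c_0>0$ such that the zero-field XY model with $J=\beta Q+\beta_0\mathbf 1\mathbf 1^{\mathsf T}/N$ satisfies*

$$\liminf_{N\to\infty}\ \min_{S\ \Delta\text{-sparse}}\|(\Gamma+\eta)^{-1}+J-S\|_2\ge c_0$$

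*for every fixed $\Delta$ and every sufficiently small $\eta$.*

**Proof.** Linearizing the rank-one term writes $\mu$ as a rotation-invariant mixture of the models of Sec. 3.1. Given $\sigma$, the uniform field $h$ has law $\mathcal N(\beta_0m,\beta_0I/N)$, where $m=N^{-1}\sum\sigma_i$.

For large $\beta_0$ and $\beta=0$, the event $|m|<1/2$ has probability at most $e^{-N}$. The term $\beta Q$ changes probabilities by a factor at most $e^{\beta N}$. Thus, for $\beta<1/10$, we have $|h|\in[\beta_0/3,2\beta_0]$ with probability tending to one.

The mean of each model in the mixture is a constant vector. The eigenvalues of $\Gamma$ on $Q=\pm1$ are therefore the averages $\mathbb Ex_\pm$, taken over $h$ and over the two components.

A free spin in a large field has longitudinal variance asymptotic to $1/(2|h|^2)$ and transverse variance asymptotic to $1/|h|$. The additional local field $\beta(Q\sigma)_i$ has mean square at most $\beta^2$. So, for small $\beta$, the single-site variance $(x_++x_-)/2+o(1)$ differs between the two components by a fixed amount. By (17), $x_+-x_-=O(\beta)+o(1)$. Hence the variance of $x_-$ stays bounded below for a small fixed $\beta>0$.

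Equation (17) says that $x_+=x_-/(1-2\beta x_-)+o(1)$, which is a strictly convex function of $x_-$. Jensen's inequality now gives

$$\liminf\,\big(1/\mathbb Ex_--1/\mathbb Ex_+\big)>2\beta.$$

For small $\eta$, the coefficient of $Q$ in $(\Gamma+\eta)^{-1}+J$ is therefore bounded away from zero. No sparse matrix cancels it. ∎

All couplings in this example are $O(N^{-1/2})$, and Theorem 5 applies to its states. The failure comes from pooling them.

## 4. Finite data size

Let $\hat\Gamma$ be the sample covariance of $M$ independent configurations from one spin state. Write $[X]_\vartheta$ for the matrix $X$ with every entry clipped to $[-\vartheta,\vartheta]$. The estimator is

$$\hat J=-\big[(\hat\Gamma+\eta)^{-1}\big]_\vartheta.$$

**Corollary 8.** *For every $K$ and $\varepsilon>0$ there are $\eta,\vartheta,C>0$ and a finite list of times with the following property. For every spin model of Sec. 2, some time $T$ in the list gives*

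$$\mathbb E\,\big\|\hat J-[J]_\vartheta\big\|_F^2\le\varepsilon N\qquad\text{whenever }M\ge CN.$$

*In particular, if all entries of $J$ are at most $\vartheta$ in modulus, then $\mathbb E\|\hat J-J\|_F^2\le\varepsilon N$.*

**Proof.** Since $|\sigma|^2=N$, we have $\mathbb E\|\hat\Gamma-\Gamma_T\|_F^2\le cN^2/M$, and so $\|\hat\Gamma-\Gamma_T\|_1\le c\sqrt{N/M}$. Theorem 5, (3) and (16) give $\eta$, $C$, a finite list of times and one value of $\Delta$ such that

$$\|(\hat\Gamma+\eta)^{-1}+J-S\|_2^2\le\varepsilon/2$$

for some time in the list. Outside the support of $S$, clipping does not increase the error. On that support, the total squared error is at most $4\vartheta^2d\Delta N$. Choose $\vartheta^2=\varepsilon/(8d\Delta)$. ∎

## 5. Conclusions

Within a state, regularized mean-field inversion is accurate away from a graph of bounded degree, for every coupling matrix of bounded norm and at every fixed temperature. When the individual couplings tend to zero and $\|J\|_F^2$ is of order $N$, one matrix inversion recovers $J$ to any prescribed relative accuracy. This covers Gaussian and orthogonally invariant matrices, Fourier and Hadamard matrices, and couplings of bounded norm spread over graphs of growing degree.

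The result has four limitations:

* The error is measured per site, so a component with $\|J\|_F^2=o(N)$, such as a uniform coupling of order $1/N$, is not resolved.
* Strong couplings are not recovered.
* The states start from equilibrium, and the aging regime after a quench is not covered.
* The times and degrees given by the proof grow very quickly with the accuracy. We have not obtained practical bounds on them.
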